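# Small-Noise Limits of Weak-Form Support Recovery from One Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eshwar and Honnavar identify sparse stochastic generators by kernel-weighted elastic-net regression. They leave open how long one trajectory must be to reveal the support of the drift, and whether the Kramers time $\tau$ sets this length for the double well $x-x^3$. We study both questions for a continuously observed scalar diffusion that starts in a well at $x=1$ and has small constant noise $\sigma$. For drifts with at most $s\ge2$ monomials and nonzero coefficients bounded away from zero, length $O(\sigma^{-(4s-4)})$ suffices for every library size. This order is optimal for even $s$, and for $s=2$ the double well is a worst case. In contrast, with fixed Gaussian kernels and $1\ll T\ll\tau$, with high probability no tuning of the elastic net gives the signed support of the double well. For the five-term library and symmetric centres, this exponential bound is sharp up to a power of $\sigma$. Thresholding avoids that obstruction. However, if an $\ell_1$ bound replaces sparsity, certifying the term $x$ takes time $\sigma^{-\Theta(\sqrt D)}$ in a library of large fixed degree $D$, and $\exp(\Theta(\sigma^{-2/3}))$ once $D\ge\sigma^{-4/3}$.

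## 1. Introduction

### 1.1. What We Want to Bound and Why It Matters

Consider the Itô equation
$$dX_t=b(X_t)\,dt+\sigma\,dW_t,\tag{1}$$
where the drift $b$ is a combination of a few monomials. Symbolic identification asks which monomials are present. When only one trajectory is available, the cost of an answer is the observation time $T$.

Eshwar and Honnavar [1] regress kernel-weighted increments on a monomial library. They select terms with an elastic net, then refit and prune. Their benchmark for single-trajectory selection is
$$b^*(x)=x-x^3,\qquad\text{with Kramers time}\qquad\tau=\sqrt2\,\pi\,e^{1/(2\sigma^2)}.$$
At $\sigma=0.5$ they observe reliable recovery from about $6\tau$ onward. They raise the possibility that $\tau$ governs recovery, and they list a finite-sample theory of support recovery as an open problem. The distinction matters when transitions are too rare to wait for.

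### 1.2. The Collinearity Problem Inside a Well

Before it escapes, the path spends most of its time within $O(\sigma)$ of $x=1$, where the monomials are nearly collinear. The $n$-th Taylor coefficient of the drift becomes visible only at time $\sigma^{-(2n-2)}$. Two drifts with high-order contact are therefore hard to separate. The five-term library of [1] already contains such a pair:
$$(x-x^3)-\tfrac12(1-x^4)=\tfrac12(x-1)^3(x+1).\tag{2}$$

The competitor $\frac12(1-x^4)$ is as sparse as the truth, which forces every method to wait a time of order $\sigma^{-4}$. It also has half the $\ell_1$ norm of the truth, which forces the elastic net to wait much longer.

### 1.3. Our Results and What Sets Them Apart

The table states our results informally. All of them assume continuous observation, a start inside the well, and $\sigma\to0$. The library is $1,x,\dots,x^D$.

| Task | Required length | Result |
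|---|---|---|
| Support of an $s$-term drift, $s$ even, coefficients bounded away from zero | $\Theta(\sigma^{-(4s-4)})$, uniformly in $D\ge4s-1$ | Theorem 1 |
| Signed support of $b^*$ from the unthresholded elastic net; $D=4$, fixed symmetric Gaussian kernels | between $\tau$ and $\sigma^{-8}\tau$ | Theorem 2 |
| Testing $b^*$ against all drifts of no larger $\ell_1$ norm that lack $x$; $D$ large and fixed | $\sigma^{-\Theta(\sqrt D)}$ | Theorem 3 |
| The same test with $D\ge\sigma^{-4/3}$ | $\exp(\Theta(\sigma^{-2/3}))$ | Theorem 3 |

Thus the Kramers time governs exact selection by the convex stage of [1], although the statistical problem is solvable in time polynomial in $1/\sigma$. The optimal rates are attained by weak-form statistics with narrow kernels.

### 1.4. Relation to Existing Work

*Support recovery for diffusions.* Bento, Ibrahimi and Montanari [2] prove lower bounds on observation time, and [3, 4] give recovery guarantees. Their emphasis is the dependence on dimension. Here the dimension is one, and the difficulty is that the design degenerates as $\sigma\to0$.

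*Poorly excited libraries.* Gallo, Anselmi and Lazzari [5] show that exact fixed-point data admit equally sparse competing equations. They also relate distinguishability to a moment matrix. Feng, Mangan and Jayadharan [6] study ill-conditioned monomial libraries. Theorem 1 gives the rate at which process noise restores identifiability at a fixed point.

*Super-resolution.* Following Donoho [7], Demanet and Nguyen [8] obtain the noise-amplification exponent $2s-1$ for $s$ spikes from Fourier data. Theorem 1 has the same mechanism. In our setting the design is generated by the unknown drift, and both competitors must have a stable equilibrium at the point of contact.

*Selection by $\ell_1$ penalties.* The irrepresentable condition and its role are known from [9, 10, 11]. Theorem 2 handles a design that is asymptotically singular and correlated with the noise, and it locates the time at which the obstruction disappears.

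*Polynomials with restricted coefficients.* The $\sqrt D$ law for the multiplicity of a zero at $1$, and related estimates on short intervals, are due to Borwein, Erdélyi and Kós [12]. They are the model for the polynomial estimates behind Theorem 3.

We know of no earlier source for the observation-time laws in the table.

## 2. Background and Setup

### 2.1. The Weak Statistics

We identify a polynomial $p=\sum_kp_kx^k$ with its coefficient vector, and write $\|p\|_1=\sum_k|p_k|$. The norm $\|\cdot\|$ is Euclidean. For a vector $K=(K_1,\dots,K_M)$ of bounded kernels, put
$$Ap=\int_0^TK(X_t)p(X_t)\,dt,\qquad B=\int_0^TK(X_t)\,dX_t=Ab+Z,\qquad Z=\sigma\int_0^TK(X_t)\,dW_t.$$
These are the continuous-time versions of the statistics in [1]. Let $A_k=Ax^k$ and $w_k=\|A_k\|$. The *Gaussian kernels* are $K_j(x)=\exp(-(x-x_j)^2/2h^2)$.

### 2.2. The Selection Stage

With normalised columns, the elastic net of [1] minimises
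$$\|Ac-B\|^2+\lambda\sum_{k=0}^D\Big(\rho\,w_k|c_k|+\tfrac12(1-\rho)w_k^2c_k^2\Big),\qquad\lambda\ge0,\quad\rho\in[0,1].\tag{3}$$
The case $\rho=1$ is the LASSO. At a minimiser $\hat c$, the residual $r=B-A\hat c$ and the correlations $q_k=\langle A_k,r\rangle$ satisfy
$$2q_k=\lambda\rho\,w_k\,s_k+\lambda(1-\rho)w_k^2\hat c_k,\tag{4}$$
where $|s_k|\le1$, and $s_k=\operatorname{sign}\hat c_k$ if $\hat c_k\ne0$.

We use two notions of success for $b^*$.

- The vector $\hat c$ **selects correctly** if $\hat c_1>0>\hat c_3$ and all its other entries vanish.
- It **ranks correctly** if $\hat c_1>0>\hat c_3$ and $|\hat c_k|\le\min(\hat c_1,-\hat c_3)$ for all other $k$.

Correct ranking is necessary for a hard threshold on $\hat c$ to give the signed support.

## 3. Theoretical Framework

### 3.1. Standing Assumptions

**A1. (Observation.)** The path of (1) is observed on $[0,T]$, and $\sigma$ is known. The initial state is uniform on $[1-\sigma,1+\sigma]$ and independent of $W$.

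**A2. (Well.)** For some $H\ge2$, we have $b(1)=0$ and $-H\le b'\le-1/H$ on $I=[1-1/H,1+1/H]$.

Assumption A1 holds throughout. Let $\mathcal P(s,H)$ be the set of polynomials that satisfy A2 and have at most $s$ nonzero coefficients, each of modulus at least $1/H$. Both drifts in (2) belong to $\mathcal P(2,4)$.

We write $P_b$ for the law of the observed path. A path that explodes is sent to a cemetery state, where all kernels vanish. The letters $\kappa$ and $C$ denote positive constants that may change from line to line.

### 3.2. The Optimal Length for Sparse Drifts

**Theorem 1 (Minimax length).** *Fix $s\ge2$ and $\varepsilon\in(0,\frac12)$.*

*(i) For each $H\ge2$ there are $C,\sigma_0>0$, depending only on $s,H,\varepsilon$, with the following property. For $\sigma\le\sigma_0$, every $D$, and every $b\in\mathcal P(s,H)$ of degree at most $D$, Algorithm 1 with $T=C\sigma^{-(4s-4)}$ returns the signed support with probability at least $1-\varepsilon$.*

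*(ii) Put $a_s=4s-4$ for even $s$ and $a_s=4s-6$ for odd $s$. There are $H$, $\kappa$, and two drifts in $\mathcal P(s,H)$ of degree at most $4s-1$, with the following property. For small $\sigma$ and $T\le\kappa\sigma^{-a_s}$, every support estimator fails with probability at least $\frac12-\varepsilon$ under one of the two drifts. For $s=2$ they can be taken to be $b^*$ and $\frac12(1-x^4)$.*

The upper bound has no factor $\log D$, because it uses a number of weak equations that depends only on $s$.

### 3.3. Exact Selection by the Elastic Net

**Theorem 2 (Kramers-time obstruction).** *Let $b=b^*$. Use Gaussian kernels with a fixed bandwidth and $M\ge5$ fixed distinct centres, and let $\sigma\to0$.*

*(i) Suppose $D\ge4$, $T\to\infty$ and $T/\tau\to0$. With probability tending to one, there is no pair $(\lambda,\rho)$ for which a minimiser of (3) selects correctly.*

*(ii) Suppose $D=4$, the centres are symmetric about $0$, and $\sigma^8T/\tau\to\infty$. Then the LASSO with $\lambda=\sigma^5T$ selects correctly with probability tending to one.*

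*(iii) Suppose $D=4$, $T\to\infty$ and $T/\tau\to0$. Then ordinary least squares has coefficient error $O_P(\sigma^{-3}T^{-1/2})$.*

The default library and kernels of [1] satisfy these hypotheses. Part (i) holds for all tuning parameters simultaneously, so it covers cross-validation and even a choice made with knowledge of $b^*$.

By part (iii), thresholded least squares succeeds when $\sigma^{-6}\ll T\ll\tau$. In that range, pruning makes the difference between failure and success.

### 3.4. The Cost of Replacing Sparsity by an $\ell_1$ Bound

Define
$$m=\min(\sqrt D,\sigma^{-2/3}),\qquad\theta=m\sigma^{2/3}\le1,\qquad\Lambda=m\log(e/\theta).$$
For fixed $D$ we have $\Lambda\sim\frac23\sqrt D\log(1/\sigma)$. For $D\ge\sigma^{-4/3}$ we have $\Lambda=\sigma^{-2/3}$.

**Theorem 3 (The $\ell_1$ time scale).** *There are absolute constants $D_0,\kappa,C$ such that the following hold as $\sigma\to0$, uniformly in $D\ge D_0$.*

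*(i) There is a drift $\tilde b$ in the span of $x^4,\dots,x^D$, with $\|\tilde b\|_1\le1$, such that $\mathrm{TV}(P_{b^*},P_{\tilde b})\to0$ for $T\le e^{\kappa\Lambda}$.*

*(ii) Let $b=b^*$ and $T\le e^{\kappa\Lambda}$. With probability tending to one, no minimiser of (3) ranks correctly, for any nonnegative kernels with $w_0>0$ and any parameters with $\lambda\rho>e^{-\kappa\Lambda}\|B\|$.*

*(iii) Let $T=e^{C\Lambda}$. Under $b^*$, with probability tending to one, Algorithm 2 returns $\hat c$ with $\|\hat c-b^*\|_1\le1/50$. Uniformly over all $b$ with $\deg b\le D$ and $\|b\|_1\le2$, the probability that it returns an estimate with $|\hat c_1-b_1|>1/100$ tends to zero.*

*Consequently, the time needed to test $b^*$ against $\{b:\deg b\le D,\ \|b\|_1\le2,\ b_1=0\}$ is $\exp(\Theta(\Lambda))$.*

For comparison with the restriction in (ii), the minimiser is zero when $\lambda\rho>2\|B\|$. So (ii) omits only penalties far below the natural scale.

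The constants in the theorem are crude. For every fixed $D\ge12$, the proof also gives (i) under the explicit condition $T=o(\sigma^{-2\lfloor\sqrt{D/12}\rfloor})$.

## 4. Algorithms

A *tent* on an interval is the piecewise linear function that equals one at the midpoint and vanishes outside the interval. If a record is longer than a theorem prescribes, only its initial segment is used.

**Algorithm 1 (Best-subset weak regression).**

1. Take the $M=2^{2s-1}$ tents on $[1+2j\sigma,\,1+(2j+1)\sigma]$, for $1\le j\le M$.
2. Minimise $\|Ac-B\|$ over polynomials of degree at most $D$ with at most $s$ terms.
3. Delete coefficients of modulus at most $1/(2H)$.

**Algorithm 2 ($\ell_1$-constrained weak regression).**

1. Set $\delta=\sigma\sqrt m$ and $M=\lceil1200m\rceil$. Divide $[1-2\delta,1-\delta]$ into $M$ equal cells, and put a tent on the left half of each.
2. Abstain if some entry of $A_0$ is less than $e^{-17m}T$.
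3. Otherwise minimise $\|Ac-B\|$ subject to $\deg c\le D$ and $\|c\|_1\le2$.

## 5. Discussion and Future Directions

### 5.1. Limitations

The results concern small noise, so they do not explain the numerical threshold observed at $\sigma=0.5$. The initial condition also matters, since a transient from far away carries additional information. Theorem 3 uses the position of the well at $|x|=1$, as in the benchmark.

Theorems 1(ii) and 3(i) apply to every procedure, including those based on discrete samples of the diffusion. Theorems 2(i) and 3(ii) concern the elastic-net solution and one thresholding of it. They do not cover the subsequent refitting and iterated pruning in [1]. We do not analyse the Euler–Maruyama chain.

### 5.2. Future Work

Two quantitative gaps remain: the factor $\sigma^{-2}$ for odd $s$ in Theorem 1, and the factor $\sigma^{-8}$ in Theorem 2. It is also open whether iterated pruning can reach an exponent independent of $D$.

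## 6. Conclusion

For two-term drifts observed from inside a well at small noise, the best possible support-recovery time has order $\sigma^{-4}$. Eight weak equations attain it for every library size. On the double well, exact selection by the elastic net with fixed Gaussian kernels requires a time of at least Kramers order. Between these scales lies the cost of knowing only an $\ell_1$ bound, which grows with the library and saturates at $\exp(\Theta((\log\tau)^{1/3}))$.

## References

1. Eshwar R. A and G. V. Honnavar, Weak-form recovery of stochastic generators, arXiv:2603.20904 (2026).
2. J. Bento, M. Ibrahimi and A. Montanari, Information theoretic limits on learning stochastic differential equations, arXiv:1103.1689 (2011).
3. J. Bento and M. Ibrahimi, Support recovery for the drift coefficient of high-dimensional diffusions, arXiv:1308.4077 (2013).
4. D. Marushkevych, F. Pina and M. Podolskij, Consistent support recovery for high-dimensional diffusions, arXiv:2501.16703 (2025).
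5. M. Gallo, F. Anselmi and P. Lazzari, The dynamics of discoverability: how trajectories and priors shape equation recovery, arXiv:2607.18490 (2026).
6. Y. Feng, N. M. Mangan and M. Jayadharan, Ill-conditioning in dictionary-based dynamic-equation learning: a systems biology case study, arXiv:2603.11330 (2026).
7. D. L. Donoho, Superresolution via sparsity constraints, *SIAM J. Math. Anal.* 23 (1992).
8. L. Demanet and N. Nguyen, The recoverability limit for superresolution via sparsity, arXiv:1502.01385 (2015).
9. P. Zhao and B. Yu, On model selection consistency of Lasso, *J. Mach. Learn. Res.* 7 (2006).
10. M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Trans. Inform. Theory* 55 (2009).
11. J. Jia and B. Yu, On model selection consistency of the elastic net when $p\gg n$, *Statist. Sinica* 20 (2010).
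12. P. Borwein, T. Erdélyi and G. Kós, Littlewood-type problems on $[0,1]$, *Proc. London Math. Soc.* 79 (1999).
13. N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, *Comput. Complexity* 4 (1994).
14. B. Muckenhoupt, Hardy's inequality with weights, *Studia Math.* 44 (1972).

## Appendix A. Estimates Inside a Well

**Provenance of the arguments.** Lemmas 1 and 2 use standard Lyapunov, Poisson-equation and two-point arguments. Lemma 3 quantifies the classical proof of Descartes' rule by Rolle's theorem. Splitting a nearly null vector into two sparse halves is the device of [8]. Theorem 2(ii) uses the primal–dual witness of [10]. Lemma 5 adapts the Ehlich–Zeller and Rivlin–Cheney argument used in [13]. Lemma 6 is an estimate of the type studied in [12].

### A.1. Confinement and Occupation

Put $Y=(X-1)/\sigma$. Under A2, extend $b|_I$ to a $C^1$ function $\bar b$ that is affine on each side of $I$. Let
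$$d\bar Y=\beta(\bar Y)\,dt+dW,\qquad\beta(y)=\bar b(1+\sigma y)/\sigma,\qquad\bar Y_0=Y_0.$$
Then $\beta(0)=0$ and $-H\le\beta'\le-1/H$. The processes $Y$ and $\bar Y$ agree until $X$ leaves $I$.

**Lemma 1.** *The following bounds hold with constants depending only on $H$.*

*(a) We have $\sup_tE\,e^{\bar Y_t^2/2H}\le C$ and $P(\sup_{t\le T}|\bar Y_t|\ge R)\le C(1+T)e^{-R^2/2H}$.*

*(b) If $\varphi$ is a tent on an interval of length $\ell$ in $[-R,R]$, and $T\ge1$, then*
$$P\Big(\frac1T\int_0^T\varphi(\bar Y_t)\,dt<\kappa\ell e^{-HR^2}\Big)\le\frac{Ce^{2HR^2}}{\ell^4T}.$$

*Proof.* (a) Let $\mathcal L$ be the generator of $\bar Y$, and let $F(y)=e^{y^2/2H}$. Then
$$\mathcal LF\le\Big(\frac1{2H}-\frac{y^2}{2H^2}\Big)F\le C-F.$$
Dynkin's formula gives the first bound. Stopping at $\pm R$ gives the second.

(b) The invariant law $\mu$ has density proportional to $\exp(2\int_0^y\beta)$. This density is at least $\kappa e^{-Hy^2}$. After reducing $\kappa$, we get $\mu(\varphi)\ge2\kappa\ell e^{-HR^2}$.

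Two solutions driven by the same noise contract at rate $1/H$. Hence
$$u(y)=\int_0^\infty\big(E_y\varphi(\bar Y_t)-\mu(\varphi)\big)\,dt$$
satisfies $|u'|\le2H/\ell$ and $\mathcal Lu=\mu(\varphi)-\varphi$. Itô's formula gives
$$\int_0^T\big(\varphi(\bar Y_t)-\mu(\varphi)\big)\,dt=u(\bar Y_0)-u(\bar Y_T)+\int_0^Tu'(\bar Y_t)\,dW_t.$$
The right side has second moment at most $CT/\ell^2$. Chebyshev's inequality completes the proof. ∎

In particular, $X$ leaves $I$ by time $T$ with probability at most $C(1+T)e^{-\kappa/\sigma^2}$.

### A.2. Comparing Two Drifts

**Lemma 2.** *Let $b$ be a polynomial satisfying A2, and let $\tilde b$ be any polynomial. Let $\zeta$ be the exit time from a subinterval of $I$ that contains $[1-\sigma,1+\sigma]$. Then*
$$\mathrm{TV}(P_b,P_{\tilde b})\le P_b(\zeta\le T)+\frac1{2\sigma}\Big(E_b\int_0^{T\wedge\zeta}(b-\tilde b)^2(X_t)\,dt\Big)^{1/2}.\tag{5}$$
*If $b$ and $\tilde b$ are fixed and $(x-1)^n$ divides $b-\tilde b$, then*
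$$\mathrm{TV}(P_b,P_{\tilde b})\le C(1+T)e^{-\kappa/\sigma^2}+C\sqrt{T\sigma^{2n-2}}.\tag{6}$$

*Proof.* By Girsanov's theorem and Pinsker's inequality, the last term of (5) bounds the total variation between the stopped laws. For any event $E$,
$$P_b(E)-P_{\tilde b}(E)\le P_b(\zeta\le T)+P_b(E,\zeta>T)-P_{\tilde b}(E,\zeta>T).$$
The event $E\cap\{\zeta>T\}$ depends only on the stopped path, which proves (5).

For (6), use the interval $I$. There $|b-\tilde b|\le C|x-1|^n$, and Lemma 1(a) bounds both terms. ∎

### A.3. From a Weak Fit to Point Values

Suppose the kernels are tents with disjoint supports. For any polynomial drift, Itô's isometry gives $E\|Z\|^2\le\sigma^2T$.

Let $\hat c$ minimise $\|Ac-B\|$ over a set containing $b$, and put $p=\hat c-b$. Then $\|Ap\|\le2\|Z\|$. If $(A_0)_j>0$, the mean value theorem for integrals gives a point $z_j\in\operatorname{supp}K_j$ with
$$|p(z_j)|=\frac{|(Ap)_j|}{(A_0)_j}\le\frac{2\|Z\|}{(A_0)_j}.\tag{7}$$

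## Appendix B. Proof of Theorem 1

**Lemma 3.** *Let $f(u)=\sum_{i=1}^na_ie^{k_iu}$, with integers $0\le k_1<\dots<k_n$. Let $0\le u_1<\dots<u_{2^{n-1}}$ have consecutive gaps at least $\eta\in(0,1]$. Then*
$$\sum_i|a_i|\le(5/\eta)^{n-1}\max_j|f(u_j)|.$$

*Proof.* Replacing $f$ by $f(u_1+\cdot)$ does not decrease any $|a_i|$, so we may assume $u_1=0$. Write $S=\max_j|f(u_j)|$. The case $n=1$ is immediate.

For $n>1$, put $g=e^{-k_1u}f$, so that $|g(u_j)|\le S$. Each interval $(u_{2j-1},u_{2j})$ contains a point where $|g'|\le2S/\eta$. These $2^{n-2}$ points have gaps at least $\eta$.

The function $g'$ has $n-1$ terms, with coefficients $a_i(k_i-k_1)$. By induction,
$$\sum_{i\ge2}|a_i|\le(2S/\eta)(5/\eta)^{n-2}.$$
Evaluating $f$ at zero gives $|a_1|\le S+\sum_{i\ge2}|a_i|$. The total is therefore at most $S+(4S/\eta)(5/\eta)^{n-2}\le S(5/\eta)^{n-1}$. ∎

*Part (i).* Take $T=C_1\sigma^{-(4s-4)}$ with $C_1\ge1$. By Lemma 1, all entries of $A_0$ are at least $\kappa T$ with probability tending to one, uniformly on $\mathcal P(s,H)$. Also $\|Z\|\le\sigma\sqrt{2T/\varepsilon}$ with probability at least $1-\varepsilon/2$.

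Before thresholding, $p=\hat c-b$ has at most $2s$ terms. For small $\sigma$, the points $\log z_j$ from (7) are positive and have gaps at least $\sigma/2$. Applying Lemma 3 to $p(e^u)$ gives
$$\|p\|_1\le(10/\sigma)^{2s-1}\frac{C\sigma}{\sqrt T}=\frac{C'}{\sqrt{C_1}},$$
where $C'$ depends only on $s,H,\varepsilon$. For large $C_1$ this is less than $1/(2H)$, so the threshold returns the signed support.

*Part (ii), even $s$.* For $0\le i<s$, put
$$\phi_i(x)=\binom{2s-1}{i}\big(x^{2i+1}-x^{4s-1-2i}\big).$$
Let $b$ be the sum of the $\phi_i$ over even $i$, and $\tilde b$ the sum over odd $i$. Each has $s$ terms, and their supports are disjoint.

Every $\phi_i$ vanishes at $1$ with negative slope. Thus both drifts lie in $\mathcal P(s,H)$ for some $H$; in fact both are symmetric double wells. The binomial theorem gives
$$b-\tilde b=x(1-x^2)^{2s-1}.$$
By (6) with $n=2s-1$, the total variation is at most $2\varepsilon$ for $T\le\kappa\sigma^{-(4s-4)}$ and small $\sigma$. The two error probabilities of any estimator then sum to at least $1-2\varepsilon$. For $s=2$ the same argument applies to (2).

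*Part (ii), odd $s$.* Write $-(1-x)^{2s-2}=\sum_i\alpha_ix^i$, and set
$$b=\sum_{i=0}^{s-2}\alpha_i(x^i-x^{s-1}),\qquad\tilde b=b+(1-x)^{2s-2}.$$
Their supports lie in $\{0,\dots,s-1\}$ and $\{s-1,\dots,2s-2\}$ respectively, and only $b$ has a constant term. Both vanish at $1$, with the common slope
$$-\sum_{i\le s-2}\alpha_i(s-1-i)=[x^{s-2}](1-x)^{2s-4}=-\binom{2s-4}{s-2}<0.$$
Now apply (6) with $n=2s-2$. ∎

## Appendix C. Proof of Theorem 2

Let $V(x)=(x^2-1)^2/4$. The invariant density of the double well is $\pi\propto e^{-2V/\sigma^2}$, with normalising constant of order $\sigma$. The initial density is therefore at most $C\pi$. Bounds on probabilities and nonnegative expectations for the stationary process thus transfer to our process with a factor $C$.

### C.1. Moments Before the First Escape

Let $g_n$ be the $n$-th moment of $\mathcal N(0,\frac14)$, and put $\xi_n=T^{-1/2}\int_0^TY_t^n\,dW_t$.

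**Lemma 4.** *Suppose $T\to\infty$ and $T/\tau\to0$. For each fixed $n$,*
$$\frac1T\int_0^T|Y_t|^n\,dt=O_P(1),\qquad\frac1T\int_0^TY_t^n\,dt=g_n+o_P(1),\qquad\xi_n=O_P(1).$$
*Moreover, $\xi_2-\xi_0/4$ converges in law to $\mathcal N(0,\frac18)$.*

*Proof.* Define $u=0$ on $[1,\infty)$ and
$$u(x)=\frac2{\sigma^2}\int_x^1e^{2V(y)/\sigma^2}\int_y^1e^{-2V(z)/\sigma^2}\,dz\,dy,\qquad0\le x\le1.$$
This function is $C^1$ and piecewise $C^2$, and it satisfies $b^*u'+\frac12\sigma^2u''=\mathbf 1_{x<1}$.

Restricting the integral to $y\le\sigma$ and $z\ge1-\sigma$ shows that $u(0)\ge\kappa\tau$. Also $u(X_0)\le C$. By Dynkin's formula, $X$ reaches zero by time $T$ with probability at most $C(1+T)/\tau$, which tends to zero.

Outside this event, $Y=(|X|-1)/\sigma$. The right side has bounded stationary moments, because $V(x)\ge(|x|-1)^2/4$. This proves the first claim and the tightness of $Y_T$. It also shows that the quadratic variations of the $\xi_n$ are tight, so $\xi_n=O_P(1)$.

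Next,
$$dY=-(2Y+3\sigma Y^2+\sigma^2Y^3)\,dt+dW.$$
Apply Itô's formula to $Y^n$ and divide by $T$. The empirical moments $\hat g_n$ then satisfy
$$\hat g_1=o_P(1),\qquad\hat g_n=\tfrac{n-1}4\hat g_{n-2}+o_P(1).$$
This is the recursion for $g_n$.

Finally, the quadratic variation of $\xi_2-\xi_0/4$ tends in probability to $g_4-\frac12g_2+\frac1{16}=\frac18$. The central limit theorem for continuous martingales applies. ∎

### C.2. Expansion of the Weak Equations

Each derivative $K_j^{(i)}(1)$ equals $K_j(1)$ times a polynomial of exact degree $i$ in $x_j$. By the Vandermonde determinant, $K(1),\dots,K^{(M-1)}(1)$ form a basis of $\mathbb R^M$.

Let $e_0,\dots,e_{M-1}$ be its Gram–Schmidt orthonormalisation. All derivatives of $K$ are bounded, so Taylor's theorem gives, for every real $y$,
$$\langle e_i,K(1+\sigma y)\rangle=\gamma_i\sigma^iy^i+O(|\sigma y|^{i+1}),\qquad\gamma_i\ne0.$$

For a polynomial $f$ of degree at most four, write $f(1+\sigma y)=\sum_lf^{[l]}y^l$ and $|f|_\sigma=\max_l|f^{[l]}|$. For a candidate $\hat c$ of degree at most four, put
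$$d=b^*-\hat c,\qquad r=Ad+Z,\qquad r_i=\langle e_i,r\rangle/T,\qquad\nu=\sigma/\sqrt T,\qquad\Gamma=|d|_\sigma+\nu.$$
Under the hypotheses of Lemma 4, we obtain
$$\sigma^{-i}r_i=\gamma_i\Big(\sum_lg_{i+l}d^{[l]}+\nu\xi_i\Big)+o_P(1)\Gamma,\tag{8}$$
$$\frac{\langle Af,r\rangle}{T^2}=\sum_{i=0}^{M-1}\sigma^ir_i\Big(\gamma_i\sum_lg_{i+l}f^{[l]}+o_P(1)|f|_\sigma\Big).\tag{9}$$

The random error factors are bounded by quantities that depend only on the path. They are therefore uniform in $f$ and $\hat c$. In particular, $\sigma^ir_i=O_P(\sigma^{2i})\Gamma$.

We will also use that every Hankel matrix $(g_{i+l})_{0\le i,l\le n}$ is positive definite.

### C.3. Part (i)

Suppose that a minimiser, for some $(\lambda,\rho)$, selects correctly.

*Step 1: One direction controls all correlations.* For $k\le4$ we have $A_k/T\to K(1)$ in probability. We may therefore assume $w_k/w_l\le\frac32$ for all $k,l\le4$. By (4),
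$$q_1\ge0\ge q_3,\qquad|q_k|\le\tfrac32\min(q_1,-q_3)\quad\text{for }k=0,2,4.$$
Let $p$ be the polynomial in (2). Then
$$\langle Ap,r\rangle=q_1-q_3-\tfrac12(q_0-q_4)\ge\tfrac12\max(q_1,-q_3),$$
and hence
$$\max_{k\le4}|q_k|\le3\langle Ap,r\rangle.\tag{10}$$

*Step 2: Three residual components nearly vanish.* Put $R=\max_{i\le2}\sigma^i|r_i|$. Since $|p|_\sigma=\sigma^3$, equation (9) gives
$$\langle Ap,r\rangle/T^2=O_P(\sigma^3)(R+\sigma^6\Gamma).$$
For $l\le2$, the polynomial $f=((x-1)/\sigma)^l$ has coefficients of size $O(\sigma^{-2})$. Applying (9) and (10) to this $f$ yields
$$\sum_{i\le2}\sigma^ir_i\big(\gamma_ig_{i+l}+o_P(1)\big)=O_P(\sigma)R+O_P(\sigma^6)\Gamma,\qquad l=0,1,2.$$
Invert the Hankel matrix and absorb the term $O_P(\sigma)R$. This gives $R=O_P(\sigma^6)\Gamma$. Thus $\sigma^{-i}r_i=o_P(1)\Gamma$ for $i=0,1,2$.

*Step 3: Two coefficients cannot fit three noises.* The polynomial $d$ lies in the span of $x$ and $x^3$. On this span, $d(1)$ and $d'(1)$ determine $d$. It follows that $d^{[2]}$ and $d^{[3]}$ are $O(\sigma)|d|_\sigma$.

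By Step 2 and (8), each of
$$d^{[0]}+\nu\xi_0,\qquad\tfrac14d^{[1]}+\nu\xi_1,\qquad\tfrac14d^{[0]}+\nu\xi_2$$
is $o_P(1)\Gamma$. The first two relations give $\Gamma=O_P(\nu)$. The first and third then give $|\xi_2-\xi_0/4|\le\eta_\sigma$, where $\eta_\sigma\to0$ in probability.

Neither $\eta_\sigma$ nor the discarded events depend on $\lambda$, $\rho$, $D$ or the minimiser. By Lemma 4, the last inequality has probability tending to zero. ∎

### C.4. Part (ii)

*Step 1: Averaging over both wells.* We use Muckenhoupt's inequality [14] on each half-line. For a positive even probability density, it gives
$$\operatorname{Var}_\pi f\le4\sup_{x>0}\Big(\pi([x,\infty))\int_0^x\frac{dy}{\pi(y)}\Big)\int f'^2\,d\pi.$$
Laplace's method gives $\int_0^1dy/\pi(y)\le C\sigma^2\tau$. For $x>1$, convexity and monotonicity of $V$ give
$$\pi([x,\infty))\int_1^x\frac{dy}{\pi(y)}\le\frac{\sigma^2(x-1)}{2V'(x)}\le\frac{\sigma^2}4.$$
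The Dirichlet form is $\frac12\sigma^2\int f'^2d\pi$, so the spectral gap is at least $\kappa/\tau$.

Put $\bar A_k=\int K(x)x^k\,d\pi$. The integrands are bounded, so
$$A_k/T=\bar A_k+O_P\big(\sqrt{\tau/T}\big)=\bar A_k+o_P(\sigma^4).$$

*Step 2: Geometry of the columns.* The vectors $K(\pm1)$ and $K'(\pm1)$ are linearly independent. Otherwise a nonzero function
$$(\alpha+\beta z)e^{z/h^2}+(\alpha'+\beta'z)e^{-z/h^2}$$
would vanish at all $M$ centres. By Rolle's theorem, such a function has at most three real zeros.

Concentration of $\pi$ and integration by parts give
$$\bar A_k\to\tfrac12\big(K(1)+(-1)^kK(-1)\big),$$
$$\sigma^{-2}(\bar A_1-\bar A_3)=-\tfrac12\int K'\,d\pi\to-\tfrac14\big(K'(1)+K'(-1)\big).$$
Reflection of the centres is an orthogonal map that multiplies $\bar A_k$ by $(-1)^k$. The even population columns are therefore orthogonal to the odd ones.

Let $G=(A_1/w_1,\ A_3/w_3)$. With probability tending to one, each $w_k$ has order $T$, and the least singular value of $G$ is at least $\kappa\sigma^2$. For even $k$, we have $G^\top A_k/w_k=o_P(\sigma^4)$.

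*Step 3: A witness.* Put $\mathbf s=(1,-1)^\top$. Define $\hat c$, supported on $\{1,3\}$, by
$$\begin{pmatrix}w_1(\hat c_1-1)\\w_3(\hat c_3+1)\end{pmatrix}=(G^\top G)^{-1}\big(G^\top Z-\tfrac\lambda2\mathbf s\big).$$
We have $\|Z\|=O_P(\sigma\sqrt T)=o_P(\lambda)$. The right side is thus $O_P(\sigma T)$, so the signs are correct with probability tending to one.

Equation (4) then holds for $k=1,3$ by construction. For even $k$,
$$\frac{|q_k|}{w_k}\le\|Z\|+C\lambda\sigma^{-4}\frac{\|G^\top A_k\|}{w_k}=o_P(\lambda).$$
The remaining optimality conditions hold strictly. Since $G$ has full column rank, $\hat c$ is the unique minimiser. ∎

### C.5. Part (iii)

The normal equations make (9) vanish for $f=((x-1)/\sigma)^l$, $0\le l\le4$. Inverting the $5\times5$ Hankel matrix gives
$$\max_{i\le4}\sigma^i|r_i|=O_P(\sigma^{10})\Gamma.$$
Hence $\sigma^{-i}r_i=o_P(1)\Gamma$ for $i\le4$. A second inversion, now in (8), gives $|d|_\sigma=O_P(\nu)$. Finally,
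$$\|d\|_1\le C\sigma^{-4}|d|_\sigma=O_P(\sigma^{-3}T^{-1/2}).\qquad∎$$

## Appendix D. Proof of Theorem 3

### D.1. A Competitor of Small $\ell_1$ Norm

**Lemma 5.** *For each integer $n\ge1$ there is $\tilde b$ in the span of $x^4,\dots,x^{12n^2}$ such that $\|\tilde b\|_1\le1$ and $(x-1)^{n+1}$ divides $b^*-\tilde b$.*

*Proof.* Let $Q$ have degree at most $n$. Let $S$ be the maximum of $|Q|$ on $[0,12n^2]$, and $S'$ its maximum on $\{4,\dots,12n^2\}$.

Markov's polynomial inequality gives $|Q'|\le2n^2S/(12n^2)=S/6$ on the interval. Every point of the interval is within distance four of the discrete set. Thus $S\le S'+\frac23S$, and
$$|Q(1)-Q(3)|\le S/3\le S'.$$
By the Hahn–Banach theorem, there are coefficients $\tilde b_k$, $4\le k\le12n^2$, such that
$$\sum_k|\tilde b_k|\le1,\qquad Q(1)-Q(3)=\sum_k\tilde b_kQ(k)\quad\text{for all such }Q.$$
Taking $Q(k)=k^i$ shows that the derivatives of $(b^*-\tilde b)(e^u)$ of orders $0,\dots,n$ vanish at $u=0$. ∎

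Together with (6), this proves the explicit fixed-$D$ statement that follows Theorem 3.

### D.2. Parts (i) and (ii)

The function $m\mapsto m\log(e\sigma^{-2/3}/m)$ increases on $(0,\sigma^{-2/3}]$. We can therefore choose $D_0$ so that, for all $D\ge D_0$ and small $\sigma$,
$$m\ge400,\qquad2000\log(1/\sigma)\le\Lambda\le\sigma^{-2/3}.$$

Apply Lemma 5 with $n=\lfloor m/400\rfloor$, for which $12n^2\le D$. Put $v=b^*-\tilde b$ and $\eta=\sigma\sqrt\Lambda$. Then $\eta\to0$, and
$$m\eta=\theta\sqrt{\theta\log(e/\theta)}\le\theta.$$
Since $\|v\|_1\le3$, Taylor's theorem gives, for $|u|\le3\eta$,
$$|v(e^u)|\le3\,\frac{(36n^2\eta)^n}{n!}\,e^{36n^2\eta}\le3\big(36e\,n\eta\,e^{36n\eta}\big)^n\le3(\theta/e)^n\le3e^{-\Lambda/800}.\tag{11}$$

Take $T\le e^{\Lambda/1000}$. Apply Lemma 1(a) with $H=4$ and $R=\sqrt\Lambda/2$. It shows that the path stays in $(e^{-\eta},e^\eta)$, except with probability at most $C(1+T)e^{-\Lambda/32}\to0$.

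*Part (i).* Apply (5) on this interval. By (11), its last term is at most $\frac32\sigma^{-1}\sqrt T\,e^{-\Lambda/800}$. This tends to zero, because $\sigma^{-1}\sqrt T\le e^{\Lambda/1000}$.

*Part (ii).* Work on the event that the path stays in the interval. Since the kernels are nonnegative,
$$e^{-k\eta}w_0\le w_k\le e^{k\eta}w_0.$$
Suppose that a minimiser ranks correctly. Put
$$\mu=\lambda\rho w_0+\lambda(1-\rho)w_0^2\min(\hat c_1,-\hat c_3).$$
Equation (4) gives
$$2q_1\ge e^{-2\eta}\mu,\qquad-2q_3\ge e^{-6\eta}\mu,\qquad2|q_k|\le e^{2k\eta}\mu\quad(k\ne1,3).$$
Set $p(x)=v(e^{-2\eta}x)$. The dilation cancels the factors $e^{2k\eta}$, so for small $\sigma$,
$$2\langle Ap,r\rangle\ge\mu\big(e^{-4\eta}+e^{-12\eta}-\|\tilde b\|_1\big)\ge\tfrac12\lambda\rho w_0.$$

On the other hand, (11) gives $\|Ap\|\le3w_0e^{-\Lambda/800}$. Comparing with $c=0$ in (3) gives $\|r\|\le\|B\|$. Therefore
$$\lambda\rho\le12e^{-\Lambda/800}\|B\|\le e^{-\Lambda/1000}\|B\|.$$
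This proves (i) and (ii) with $\kappa=1/1000$. ∎

### D.3. Recovering Low-Order Coefficients

**Lemma 6.** *Let $m\ge4$, $0<\delta\le1/m$ and $M=\lceil1200m\rceil$. Let $p$ be a real polynomial with $\|p\|_1\le4$, and assume that either $\delta=1/m$ or $\deg p\le m^2$. Suppose that*
$$|p(z_j)|\le(\delta m/5000)^M$$
*at points $z_1<\dots<z_M$ of $[1-2\delta,1-\delta]$ whose gaps are at least $\delta/(2M)$. Then $|p_1|+|p_3|\le1/100$.*

*Proof.* We use twice the estimate
$$\sum_{j=1}^M\prod_{i\ne j}\frac M{|i-j|}=\frac{(2M)^{M-1}}{(M-1)!}\le(2e)^M.\tag{12}$$

*Step 1: The case $\delta=1/m$.* Here we need only $|p(z_j)|\le100^{-M}$. Define
$$\beta_j(z)=\frac{z-z_j}{1-z_jz},\qquad F(z)=\sum_jp(z_j)\prod_{i\ne j}\frac{\beta_i(z)}{\beta_i(z_j)}.$$
Since $1-z_iz_j\le4\delta$, we have $|\beta_i(z_j)|\ge|i-j|/(8M)$. By (12), $|F|\le(16e/100)^M\le2^{-M}$ on the closed unit disc.

The function $p-F$ vanishes at every $z_j$ and is bounded by five on the disc. The maximum principle gives $|p-F|\le5\prod_j|\beta_j|$.

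For $|z|\le\frac12$,
$$1-|\beta_j(z)|^2=\frac{(1-|z|^2)(1-z_j^2)}{|1-z_jz|^2}\ge\frac\delta3.$$
Hence $|p(z)|\le2^{-M}+5e^{-M\delta/6}\le10^{-3}$ on this smaller disc. Cauchy's estimates give $|p_1|+|p_3|\le(2+8)10^{-3}$.

*Step 2: The case $\deg p\le m^2$.* Let $J$ be the Lagrange interpolant of $p$ at the $z_j$. For $x\in[1-2/m,1-1/m]$ we have $|x-z_j|\le2/m$. By (12),
$$|J(x)|\le\Big(\frac{\delta m}{5000}\Big)^M\Big(\frac{8e}{\delta m}\Big)^M\le200^{-M}.$$
On $[0,1]$ we have $|p^{(M)}|\le4m^{2M}$. The interpolation remainder therefore satisfies
$$|p(x)-J(x)|\le\frac{4m^{2M}(2/m)^M}{M!}\le4\Big(\frac{2em}M\Big)^M\le4\cdot200^{-M}.$$
Thus $|p|\le100^{-M}$ throughout $[1-2/m,1-1/m]$. Apply Step 1 at $M$ equally spaced points of this interval. ∎

### D.4. Part (iii)

Algorithm 2 has $\delta m=\theta^{3/2}\le1$. Either $\theta=1$, in which case $\delta=1/m$, or $D=m^2$. So one of the two alternatives in Lemma 6 holds.

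Let $\deg b\le D$, $\|b\|_1\le2$ and $T=e^{C\Lambda}$. By Appendix A.3, $\|Z\|\le T^{3/4}$ except with probability $\sigma^2T^{-1/2}$. If the algorithm does not abstain, (7) then gives, for $p=\hat c-b$,
$$|p(z_j)|\le2e^{17m}T^{-1/4}\le(\theta^{3/2}/5000)^M.$$
The last inequality holds for a large absolute constant $C$, because $m$ and $M\log(5000\,\theta^{-3/2})$ are both $O(\Lambda)$. Lemma 6 gives $|p_1|+|p_3|\le1/100$, which proves the uniform statement.

Now let $b=b^*$. In the $Y$ coordinate, the tents lie in $[-2\sqrt m,0]$ and have length $\ell=\sqrt m/(2M)\ge\kappa/\sqrt m$. Use Lemma 1(b) with $H=4$ and $R=2\sqrt m$. After enlarging $D_0$, we have $\kappa\ell e^{-16m}\ge e^{-17m}$. The probability of abstaining is therefore at most
$$C'm^3e^{32m}/T+C'(1+T)e^{-\kappa/\sigma^2}.$$
This tends to zero for large $C$, since $m\le\Lambda\le\sigma^{-2/3}$ and $\Lambda\to\infty$.

On the event of success, $|\hat c_1|+|\hat c_3|\ge2-1/100$. The constraint $\|\hat c\|_1\le2$ leaves at most $1/100$ for all other coefficients together. Hence $\|\hat c-b^*\|_1\le1/50$.

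Finally, consider the test that accepts $b^*$ exactly when Algorithm 2 returns an estimate with $\hat c_1>\frac12$. Both of its error probabilities tend to zero. By part (i), no test achieves this when $T\le e^{\kappa\Lambda}$. ∎
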